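# On the Exact Depth of Gaussianization with Random Rotations

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussianization builds a normalizing flow from rotations and dimension-wise transforms. Counting parameters shows that about $D/2$ linear layers with random rotations are needed to represent a $D$-dimensional Gaussian (Draxler et al., 2023). We prove that this bound can be improved only in lower-order terms. Almost surely, one draw of $D/2+\mathcal O(\sqrt D)$ independent rotations represents every Gaussian exactly, whatever its condition number. This construction uses scalings of both signs. With increasing transforms only, $5D$ independent rotations suffice with high probability. If the last rotation returns to the axes of the first layer, $\lceil D/2\rceil+2$ increasing layers suffice, which is optimal up to one layer. The proofs reduce whitening to a parallel sorting problem.

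## 1. Introduction

Normalizing flows obtain tractable densities by composing constrained layers. To compare two architectures, one needs to know how many layers each of them spends on the same task. Whitening a Gaussian is the most basic such task.

Gaussianization (Chen & Gopinath, 2000) uses a particularly constrained layer: a rotation followed by a separate transform of each coordinate. Draxler et al. (2023) gave two lower bounds for random rotations and Gaussian input. Exact representation takes at least $(D+1)/2$ layers, by counting the parameters of linear layers. Iterative training at small loss takes about $\frac{D+1}{2}\log(\mathcal L/\mathcal L')$ layers to reduce the loss from $\mathcal L$ to $\mathcal L'$.

This leaves open what jointly chosen layers can achieve. A real polynomial system can have more unknowns than equations and still have no solution. The true depth could therefore lie far above the parameter count, or grow with the condition number. We show that neither happens.

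Our contributions are:

- We prove that $D/2+\mathcal O(\sqrt D)$ independent random rotations almost surely whiten all covariances exactly (Section 4.2).
- For increasing transforms, we prove a bound of $5D$ with independent rotations, and of $\lceil D/2\rceil+2$ when one rotation is tied to the others (Section 4.3).
- We give a method that turns parallel sorting schedules into real solutions of the whitening equations (Section 5).

| Scalings | Rotations | Sufficient depth | Probability |
|---|---|---|---|
| either sign | independent | $D/2+\mathcal O(\sqrt D)$ | $1$ |
| positive | last one tied | $\lceil D/2\rceil+2$ | $1$ |
| positive | independent | $5D$ | $\ge 1-De^{-D/5}$ |

*Table 1. **Depth at which one draw of rotations whitens every covariance.** In each row, at least $\lceil D/2\rceil+1$ layers are necessary.*

## 2. Related Work

Laparra et al. (2011) studied Gaussianization with random rotations, and Meng et al. (2020) introduced end-to-end training. The universality theorems of Chen & Gopinath (2000) and Meng et al. (2020) use data-dependent rotations and do not bound the depth. Since Draxler et al. (2023), convergence rates on Gaussians have been proved for a variational form of the iteration (Chen & Liu, 2025) and for slice matching (Thurin et al., 2026). These concern layer-by-layer updates and do not give exact representation at finite depth. We are not aware of an earlier upper bound that matches the parameter count.

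Products of diagonal and fixed matrices also appear elsewhere. Every complex $D\times D$ matrix is a product of $2D-1$ circulant and diagonal matrices (Huhtanen & Perämäki, 2015). For even $D$, every unitary can be built from $2D+5$ phase masks separated by Fourier transforms (Girouard & Quesada, 2026). Both constructions rely on Fourier structure and use about twice as many layers as counting requires. Álvarez-Vizoso & Barral (2025) show that meeting the count does not imply universality for phase masks. Giannou et al. (2023) tune diagonal matrices between random ones, using extra width or skip connections. We borrow their observation that an equation $W\Lambda Y=C$ is a linear system in the diagonal matrix $\Lambda$ that generically has full rank.

Our reduction uses standard degenerations of torus orbits in the flag manifold. Nadeau & Tewari (2020) expand the class of a generic orbit closure in Schubert classes and find coefficient one for dominant permutations. Our sorting moves are a real, constructive counterpart of a special case of that fact. Layouts shaped like sorting networks are familiar from meshes of trainable $2\times2$ rotations (Clements et al., 2016). Here, the rotations are dense, random and frozen.

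## 3. Gaussianization Fundamentals

### 3.1. Model

Let $D\ge2$. Layer $l$ applies a rotation $Q_l\in O(D)$ and then an invertible function to each coordinate. We use only linear functions, collected in an invertible diagonal *scaling* $\Lambda_l$. The flow is $x\mapsto Ax$ with

$$A=\Lambda_LQ_L\cdots\Lambda_1Q_1 .$$

It represents $\mathcal N(0,\Sigma)$ exactly, with zero Kullback–Leibler loss, if it *whitens* $\Sigma$:

$$A\Sigma A^\top=I. \tag{1}$$

Increasing transforms correspond to positive scalings. Our upper bounds carry over to any class of transforms that contains the scalings used. Our lower bound, like the count of Draxler et al. (2023), concerns linear transforms.

### 3.2. Training and rotations

We consider the end-to-end setting. The rotations are drawn first, and all scalings may then be chosen jointly for the given $\Sigma$. A *random* rotation is Haar distributed on $O(D)$.

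We call $(Q_1,\dots,Q_L)$ **complete** if (1) has a solution for every positive definite $\Sigma$. We call it **positively complete** if there is always a solution with positive scalings. Throughout, $m=\lceil D/2\rceil$.

## 4. Exact depth as a function of dimension

### 4.1. The parameter count

Scalar factors can be moved between layers, so the flow has at most $L(D-1)+1$ effective parameters. This gives the exact threshold for representing a set of covariances of positive measure.

**Proposition 1.** *(a) For any fixed rotations and $L\le m$, the covariances that can be whitened form a Lebesgue null set.*

*(b) For $L=m+1$ independent random rotations, positive scalings almost surely whiten all covariances in some neighborhood of $I$.*

The proof is in Appendix A.1. Part (a) agrees with the bound of Draxler et al. (2023) for even $D$ and adds one layer for odd $D$. Part (b) is only local, and the neighborhood depends on the draw.

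### 4.2. Independent rotations

Our main result is global.

**Theorem 2.** *A sequence of $L$ independent random rotations is almost surely complete if*

$$L\ \ge\ \min\big\{\,m+4\lceil\sqrt m\,\rceil,\ D+1\,\big\}=\frac D2+\mathcal O(\sqrt D).$$

*The signs of the scalings can be chosen from the rotations alone, independently of $\Sigma$.*

Thus **the parameter count gives the true depth, including its leading constant.** The exceptional null set of rotations does not depend on $\Sigma$, and there is no restriction on the spectrum. See Appendix A.2 for the proof.

### 4.3. Increasing transforms

Most implementations use increasing transforms. In that case we come within one layer of Proposition 1(a) by tying a single rotation to the others. The rotations remain independent of the data.

**Theorem 3.** *Let $L=m+2$. Draw $Q_1,\dots,Q_{L-1}$ independently at random and set $Q_L=(Q_{L-1}\cdots Q_2)^\top$. This sequence is almost surely positively complete.*

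Without the tie, linear depth still suffices.

**Theorem 4.** *A sequence of $5D$ independent random rotations is positively complete with probability at least $1-De^{-D/5}$.*

The proofs are in Appendices A.3 and A.4.

### 4.4. Relation to iterative training and coupling flows

These theorems reach zero loss at a depth that depends only on $D$. Hence **the factor $\log(\mathcal L/\mathcal L')$ in the iterative bound has no analogue for end-to-end representation.** No factor that grows without bound with the condition number is possible either.

Affine coupling flows represent every Gaussian with a constant number of blocks (Koehler et al., 2021). Our results show that the depth ratio between linear Gaussianization and coupling flows is exactly of order $D$.

## 5. From whitening to sorting

### 5.1. One triangular product suffices

Separate the two outer scalings by writing $A=\Lambda_LM\Lambda_1Q_1$, where

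$$M(\Lambda)=Q_L\Lambda_{L-1}Q_{L-1}\cdots\Lambda_2Q_2,\qquad \Lambda=(\Lambda_2,\dots,\Lambda_{L-1}).$$

Let $\operatorname{low}(\cdot)$ denote the strictly lower triangular part of a matrix. We call $\Lambda^0$ a **regular triangular point** if $\operatorname{low}M(\Lambda^0)=0$ and the derivative of $\operatorname{low}M$ at $\Lambda^0$ is onto the strictly lower triangular matrices.

**Lemma 5.** *If $\Lambda^0$ is a regular triangular point, then every covariance can be whitened with $\Lambda_1,\Lambda_L$ positive and the inner scalings arbitrarily close to $\Lambda^0$.*

The outer scalings magnify small entries below the diagonal of $M$ and suppress those above it. In the limit, this produces any Cholesky factor (Appendix A.5). We are left with one system of equations, which does not involve $\Sigma$.

### 5.2. Each layer performs a round of sorting

Write permutations of $1,\dots,D$ as words. A **move** replaces a contiguous segment $\alpha\beta\gamma$ by $\beta\alpha\gamma$. We require that $\alpha$ and $\beta$ are nonempty, that $\beta\alpha\gamma$ is decreasing, and that

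$$(|\alpha|-1)(|\beta|-1)\le|\gamma|. \tag{2}$$

Condition (2) says that the number $|\alpha||\beta|$ of new inversions is smaller than the length of the segment. Inversions will correspond to homogeneous linear equations, and positions to unknowns. A **round** is a possibly empty set of moves on disjoint segments.

For positive scalings we use a second model. An **unreliable sorter** starts from $D\cdots21$. In each step it selects disjoint adjacent pairs that are in decreasing order. Each selected pair is swapped independently with probability $1/2$.

**Lemma 6.** *Draw $L=r+2$ independent random rotations.*

*(a) If $r$ rounds can turn $12\cdots D$ into $D\cdots21$, then a regular triangular point exists almost surely.*

*(b) If an unreliable sorter reaches $12\cdots D$ within $r$ steps with probability $\rho$, then a positive regular triangular point exists with probability at least $\rho$.*

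The proof is in Appendix A.6.

### 5.3. Sorting in half the time

Insertion sort reverses a word in $D-1$ rounds. To match the parameter count, almost every position must be used in almost every round.

**Lemma 7.** *The word $12\cdots D$ can be reversed in $m+4\lceil\sqrt m\,\rceil-2$ rounds.*

We feed letters from both ends toward the center. Letters that have already crossed the center serve as $\gamma$, so a whole batch of later letters can cross in one move. For example, the last three rounds for $D=6$ can be

$$326154\ \to\ 362514\ \to\ 632541\ \to\ 654321 .$$

The final move has $\alpha=32$, $\beta=54$ and $\gamma=1$. Appendix A.7 gives the full schedule.

## 6. Conclusion

With independent random rotations, linear Gaussianization needs $(1/2+o(1))D$ layers to represent all Gaussians, and this many suffice. The counting bound of Draxler et al. (2023) can be raised by at most $\mathcal O(\sqrt D)$.

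These are statements about representation. Our scalings are badly conditioned, and we make no claim that gradient descent finds them. We also do not know whether the $\sqrt D$ term is needed. When the transforms must be increasing and all rotations independent, we determine the order $D$ but leave the constant between $1/2$ and $5$.

## A. Proofs

### A.1. Proof of Proposition 1

**(a)** Equation (1) is equivalent to $\Sigma=(A^\top A)^{-1}$. By moving scalar factors into $\Lambda_L$, we may set the first entry of every other scaling to one. The whitenable covariances are then a smooth image of a manifold of dimension $L(D-1)+1$. For $L\le m$ we have $L<(D+2)/2$, so this dimension is less than $D(D+1)/2$.

**(b)** We first show that for independent random rotations $O_1,\dots,O_m$, the linear map

$$(d_1,\dots,d_m)\mapsto\operatorname{low}\sum_{k=1}^m O_k^\top\operatorname{Diag}(d_k)\,O_k \tag{3}$$

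is almost surely onto. Changing the sign of a row of $O_k$ does not change the map, so we may work on $SO(D)^m$. This manifold is connected and the minors of (3) are analytic on it. One example therefore suffices.

We use Walecki's classical decomposition of the complete graph. For $k=1,\dots,m$, the path

$$k,\ k+1,\ k-1,\ k+2,\ k-2,\ \dots,\ k+m \pmod{2m}$$

consists of all edges whose endpoints sum to $2k$ or $2k+1$ modulo $2m$. These paths cover the complete graph on $2m$ vertices. Deleting a vertex if $D$ is odd, we obtain $m$ forests that cover the complete graph on $D$ vertices.

Let $K_k$ be skew-symmetric, with entries $\pm1$ on the edges of forest $k$ and zero elsewhere. For $O_k=\exp(\eta K_k)$ and $i\ne j$,

$$\big(O_k^\top\operatorname{Diag}(d_k)O_k\big)_{ij}=\eta\,(d_{k,i}-d_{k,j})(K_k)_{ij}+\mathcal O(\eta^2).$$

The differences along the edges of a forest can be prescribed freely. So (3), divided by $\eta$, converges to a surjective map, and it is surjective for small $\eta\neq0$.

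Now take $L=m+1$ and $O_k=Q_{k+1}\cdots Q_2$, which are independent random rotations. When all scalings equal $I$, we have $A^\top A=I$, with derivative

$$2\,Q_1^\top\Big(\operatorname{Diag}(d_0)+\sum_{k=1}^mO_k^\top\operatorname{Diag}(d_k)O_k\Big)Q_1 .$$

By (3) the off-diagonal part of the bracket is arbitrary, and $d_0$ adjusts its diagonal. Hence $A^\top A$ covers a neighborhood of $I$. ∎

### A.2. Proof of Theorem 2

Insertion sort uses $D-1$ rounds, with $\alpha$ the reversed prefix, $\beta$ the next letter and $\gamma$ empty. Lemma 7 uses $m+4\lceil\sqrt m\,\rceil-2$ rounds. Pad the shorter schedule with empty rounds to length $L-2$. Lemma 6(a) gives a regular triangular point $\Lambda^0$ almost surely. Lemma 5 then whitens every $\Sigma$, with inner scalings that have the signs of $\Lambda^0$. ∎

### A.3. Proof of Theorem 3

With $O_k=Q_{k+1}\cdots Q_2$, the choice of $Q_L$ gives

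$$M(\Lambda)=(O_m^\top\Lambda_{m+1}O_m)\cdots(O_1^\top\Lambda_2O_1).$$

At $\Lambda^0=(I,\dots,I)$ we have $M=I$, and the derivative of $\operatorname{low}M$ is (3). So $\Lambda^0$ is almost surely a positive regular triangular point, and Lemma 5 applies. ∎

### A.4. Proof of Theorem 4

The odd–even transposition network sorts any $D$ numbers in $D$ stages, using $D(D-1)/2$ gates that compare adjacent positions (Knuth, 1998, Section 5.3.4). The word $D\cdots21$ has that many inversions, so every gate performs a swap on this input.

Run the network unreliably. A gate is attempted in every step after the preceding gates on its two positions have succeeded, until it succeeds itself. Gates attempted together are disjoint. Each sees the same two letters as in the reliable network, and these are in decreasing order. This defines an unreliable sorter.

The numbers of attempts are independent geometric variables with success probability $1/2$. A gate finishes at its own number of attempts plus the latest finishing time of its at most two predecessors. Tracing back from the last gate to finish, the total time is the sum of the attempts along a chain of at most $D$ gates. There are at most $D2^D$ such chains.

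Let $r=5D-2$. By Hoeffding's inequality, the sum along a fixed chain exceeds $r$ with probability at most

$$\Pr[\operatorname{Bin}(r,\tfrac12)\le D-1]\le\exp\!\big(-2(3D/2)^2/r\big)\le e^{-0.9D}.$$

The sorter thus finishes within $r$ steps with probability at least $1-D2^De^{-0.9D}\ge1-De^{-D/5}$. Apply Lemmas 6(b) and 5. ∎

### A.5. Proof of Lemma 5

Since $\operatorname{low}M$ is a submersion at $\Lambda^0$, there is a smooth map $Y\mapsto\Lambda(Y)$ on small strictly lower triangular matrices with $\Lambda(0)=\Lambda^0$ and $\operatorname{low}M(\Lambda(Y))=Y$.

Let $S_\varepsilon=\operatorname{Diag}(\varepsilon,\varepsilon^2,\dots,\varepsilon^D)$. For strictly lower triangular $X$, put $Y_{ij}=\varepsilon^{i-j}X_{ij}$ for $i>j$, and

$$C(\varepsilon,X)=S_\varepsilon^{-1}M(\Lambda(Y))\,S_\varepsilon .$$

The entries of $C$ are $X_{ij}$ for $i>j$ and $\varepsilon^{j-i}M_{ij}(\Lambda(Y))$ for $i\le j$. So $C$ extends smoothly to a neighborhood of each point $(0,X)$, with

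$$C(0,X)=\Delta+X .$$

Here $\Delta$ is the diagonal of $M(\Lambda^0)$. It is invertible because $M(\Lambda^0)$ is invertible and triangular.

Let $\Sigma'=Q_1\Sigma Q_1^\top$. By Cholesky factorization, there is a lower triangular $C_0=\Delta+X_0$ such that $\Gamma=C_0\Sigma'C_0^\top$ is diagonal. Consider the equation

$$\operatorname{low}\big(C(\varepsilon,X)\,\Sigma'\,C(\varepsilon,X)^\top\big)=0,$$

which holds at $(0,X_0)$. Every variation of $X$ has the form $KC_0$ with $K$ strictly lower triangular. The corresponding derivative is $\operatorname{low}(K\Gamma+\Gamma K^\top)=K\Gamma$, which is bijective in $K$.

By the implicit function theorem, for small $\varepsilon>0$ there is a solution $X_\varepsilon$, with $X_\varepsilon\to X_0$. The matrix $\Gamma_\varepsilon=C\Sigma'C^\top$ is then diagonal and positive. Choose

$$\Lambda_1=S_\varepsilon,\qquad \Lambda=\Lambda(Y),\qquad \Lambda_L=\Gamma_\varepsilon^{-1/2}S_\varepsilon^{-1}.$$

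Then $A=\Gamma_\varepsilon^{-1/2}CQ_1$ satisfies (1), and $\Lambda(Y)\to\Lambda^0$ as $\varepsilon\to0$. ∎

### A.6. Proof of Lemma 6

Let $\mathcal T$ be the group of all scalings in part (a), and of positive scalings in part (b). Let $\mathcal B$ be the group of invertible upper triangular matrices.

A *flag* is a chain of subspaces of $\mathbb R^D$ with dimensions $1,\dots,D$. Flags form a compact manifold $\mathcal F$, on which invertible matrices act. For a word $w=w(1)\cdots w(D)$, let $F^w$ be the flag whose $j$-th subspace is $\operatorname{span}\{e_k:w(k)\le j\}$. Its Schubert variety is

$$X_w=\overline{\mathcal BF^w},$$

which is stable under $\mathcal B$. The flag $E=F^{12\cdots D}$ has stabilizer $\mathcal B$, so $X_{12\cdots D}=\{E\}$. Lower triangular matrices fix $F^{D\cdots21}$, and products of an upper and a lower triangular matrix are dense. Hence $X_{D\cdots21}=\mathcal F$.

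**Step 1: One layer realizes one round.** Suppose a round turns $w$ into $w'$. Partition the positions into *blocks*: the segments of the moves, and singletons elsewhere. On a segment, write $p=|\alpha|$ and $q=|\beta|$, and number the positions from one.

Let $\Pi$ be the block-diagonal permutation matrix that acts on each segment by

$$\Pi e_k=e_{q+k}\quad(k\le p),\qquad \Pi e_{p+k}=e_k\quad(k\le q),$$

and fixes all other basis vectors. Then $\Pi^{-1}F^{w'}=F^w$.

Let $G$ have nonzero leading principal minors. Block elimination gives $G=NHU$, where $H$ is block diagonal, and $N$ and $U$ are block lower and block upper triangular with identity diagonal blocks. Let $F=BF^{w'}$ with $B\in\mathcal B$, and let $B_d$ be the block-diagonal part of $B$. Consider the following condition on $t\in\mathcal T$:

$$\text{on every segment, the top left } q\times p \text{ corner of } Z=B_d^{-1}tH \text{ vanishes.} \tag{4}$$

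*Claim.* If (4) has a solution, there are $t_n\in\mathcal T$ and $F_n\in X_w$ with $t_nGF_n\to F$.

We first show that $Z^{-1}F^{w'}\in X_w$. The matrix $Z_\eta=Z+\eta\Pi$ has the same vanishing corners as $Z$. For all but finitely many $\eta$, the leading principal minors of $Z_\eta\Pi^{-1}=Z\Pi^{-1}+\eta I$ are nonzero. Then $Z_\eta\Pi^{-1}=JR$, where $J$ is lower triangular, $R$ is upper triangular, and both are block diagonal.

On each segment, $Z_\eta\Pi^{-1}$ vanishes in rows $1,\dots,q$ and columns $q+1,\dots,q+p$. The same holds for $R=J^{-1}Z_\eta\Pi^{-1}$. These are the only entries that conjugation by $\Pi$ moves from above to below the diagonal, so $R'=\Pi^{-1}R\Pi\in\mathcal B$. Moreover, $J$ fixes $F^{w'}$, because $w'$ is decreasing on each block. Since $Z_\eta=J\Pi R'$,

$$Z_\eta^{-1}F^{w'}=R'^{-1}\Pi^{-1}F^{w'}=R'^{-1}F^w\in X_w .$$

Letting $\eta\to0$ gives $Z^{-1}F^{w'}\in X_w$.

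Next, put $h=tH$. The matrix $h^{-1}BB_d^{-1}h$ is block upper triangular with identity diagonal blocks, so it lies in $\mathcal B$. Therefore

$$h^{-1}F=(h^{-1}BB_d^{-1}h)\,Z^{-1}F^{w'}\in X_w .$$

Let $\tau_n$ be the positive scaling that equals $n^{-a}$ on the $a$-th block. It commutes with $H$ and $t$, and $\tau_nN\tau_n^{-1}\to I$. Set $t_n=\tau_nt$ and $F_n=U^{-1}\tau_n^{-1}h^{-1}F\in X_w$. Then

$$t_nGF_n=t\,(\tau_nN\tau_n^{-1})\,t^{-1}F\longrightarrow F,$$

which proves the claim.

**Step 2: Solving (4).** Let $G$ be a random rotation. Its leading principal minors are almost surely nonzero. For block-diagonal orthogonal $O$ we have $OG=(ONO^{-1})(OH)U$, so $OH$ has the same distribution as $H$.

Different segments involve disjoint entries of $t$. On a segment of length $b$, let $W$ consist of the first $q$ rows of the block of $B_d^{-1}$, and $Y$ of the first $p$ columns of the block of $H$. Condition (4) reads

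$$\sum_{k=1}^b t_{kk}\,z_k=0,\qquad z_k=W_{\cdot k}Y_{k\cdot}\in\mathbb R^{q\times p}. \tag{5}$$

*Either sign.* For Lebesgue-almost all pairs of matrices $(W,Y)$, any $pq$ of the $z_k$ are linearly independent. Indeed, each relevant determinant is a polynomial, and it is nonzero when those $z_k$ are the matrix units. By (2), $b\ge pq+1$, so each $z_k$ is a combination of the others. The solution space of (5) therefore lies in no coordinate hyperplane, and it contains a vector without zero entries.

This conclusion depends only on the row space of $W$ and the column space of $Y$. It thus holds for almost every pair of subspaces. The column space of our $Y$ is uniformly distributed, by the invariance of $H$. Our $W$ has the form $[W_1\ W_2]$ with $W_1$ invertible and $W_2$ unconstrained, so its row space avoids any given null set for almost every $B$. By Fubini's theorem, for almost every $B\in\mathcal B$, condition (4) is almost surely solvable.

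*Positive scalings.* Given $w'$, select disjoint adjacent decreasing pairs and use them as segments with $p=q=1$ and $b=2$. For almost every $B$, the numbers $z_1,z_2$ are almost surely nonzero. Equation (5) has a positive solution exactly when $z_1z_2<0$. The distribution of $H$ is invariant under changing the sign of any row. These events are therefore independent across the pairs, each with probability $1/2$.

Let $w$ arise from $w'$ by swapping the successful pairs, and split the other pairs into singleton blocks. The block of $H$ on an interval is the Schur complement with respect to all earlier positions, so splitting other blocks does not change it. Hence (4) has a positive solution for the round from $w$ to $w'$.

**Step 3: Composing layers.** For independent random rotations $G_1,\dots,G_r$, define

$$\mathcal R_r=\mathcal TG_1\mathcal TG_2\cdots\mathcal TG_rE,\qquad \varphi_r(F)=\Pr\big[F\in\overline{\mathcal R_r}\big],\qquad \varphi_r(w)=\inf_{F\in X_w}\varphi_r(F).$$

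The event is measurable, since the distance from $F$ to $\mathcal R_r$ is an infimum of continuous functions of the rotations. We have $\varphi_0(12\cdots D)=1$.

If $F_n\to F$ and infinitely many $F_n$ lie in $\overline{\mathcal R_r}$, then so does $F$. The reverse Fatou lemma gives $\varphi_r(F)\ge\limsup_n\varphi_r(F_n)$. To bound $\varphi_r(w')$ from below, it thus suffices to consider the dense set of flags $F=BF^{w'}$ with $B$ as in Step 2.

Fix such an $F$ and condition on $G_1$. Steps 1 and 2 give $F_n\in X_w$ and $t_n\in\mathcal T$ with $t_nG_1F_n\to F$. These do not depend on $G_2,\dots,G_r$. By the reverse Fatou lemma again, with conditional probability at least $\varphi_{r-1}(w)$, infinitely many $F_n$ lie in the closure of $\mathcal TG_2\cdots\mathcal TG_rE$. On that event, $F\in\overline{\mathcal R_r}$. We obtain

$$\varphi_r(w')\ge\varphi_{r-1}(w)\quad\text{in case (a)},\qquad \varphi_r(w')\ge\mathbb E\,\varphi_{r-1}(w)\quad\text{in case (b)}.$$

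In case (b), $w$ is distributed as the result of one step of the unreliable sorter. Induction gives $\varphi_r(D\cdots21)\ge\rho$, where $\rho=1$ in case (a). So every fixed flag lies in $\overline{\mathcal R_r}$ with probability at least $\rho$.

**Step 4: From limits to an exact solution.** Take $G_k=Q_{k+2}^\top$. Then $\mathcal R_r$ is the image of the smooth map

$$\Psi(\Lambda)=\Lambda_2^{-1}G_1\cdots\Lambda_{r+1}^{-1}G_rE=Q_2M(\Lambda)^{-1}E .$$

Identify flags with tuples of orthogonal projectors. By the Tarski–Seidenberg theorem, $\mathcal R_r$ is semialgebraic. A nonempty semialgebraic set $S$ satisfies $\dim(\overline S\setminus S)<\dim S$ (Bochnak et al., 1998, Section 2.8). Hence $\overline{\mathcal R_r}\setminus\mathcal R_r$ is a null set in $\mathcal F$. By Sard's theorem, so is the set of critical values of $\Psi$.

The flag $Q_2E$ is uniformly distributed and independent of $G_1,\dots,G_r$. With probability at least $\rho$, it therefore equals $\Psi(\Lambda^0)$ at a point where $\Psi$ is a submersion. Then $M_0=M(\Lambda^0)$ fixes $E$ and is upper triangular.

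The tangent space of $\mathcal F$ at $E$ is the space of all matrices modulo upper triangular ones. In these terms, the derivative of $M^{-1}E=M^{-1}M_0E$ is $-M_0^{-1}\dot M$. Multiplication by $M_0$ preserves the upper triangular matrices, so surjectivity of this derivative is equivalent to surjectivity of $\operatorname{low}\dot M$. Thus $\Lambda^0$ is a regular triangular point. ∎

### A.7. Proof of Lemma 7

Assume first that $D=2m$. Write $\bar k=2m+1-k$ and $h=\lceil\sqrt m\,\rceil$. Split the letters $1,\dots,m$ into consecutive groups $R_1,\dots,R_g$, with $g\le h$ and at most $h$ letters per group.

We describe the preparation and transport for the left half. The right half simultaneously performs the mirror image, obtained by reversing positions and replacing each $k$ by $\bar k$. This symmetry preserves moves with empty $\gamma$.

**Preparation.** Reverse all groups in parallel by insertion sort. This takes at most $h-1$ rounds. We number the subsequent rounds from one.

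**Transport.** For every $k\in R_i$ and $j>i$, letter $k$ jumps to the right over group $R_j$ in round $k+j-2$. This is a move with $\alpha=k$, $\beta=R_j$ and $\gamma$ empty, provided that these letters are contiguous.

We check contiguity by induction on the rounds. Just before the jump, $k$ is to the left of $R_j$. Consider any other letter $x\notin R_j$ of the left half.

- If $x<k$, it has already jumped over $R_j$ and is to its right.
- If $x>k$ belongs to a group before $R_j$, it is to the left of $k$, by the preparation or an earlier jump of $k$.
- If $x$ belongs to a group after $R_j$, it is to the right of $R_j$, since no letter of $R_j$ has jumped yet.

So the segment is contiguous. Two jumps $(k,j)$ and $(k',j')$ in the same round with $k<k'$ satisfy $k<k'<R_{j'}<R_j$, so their segments are disjoint.

After round $k+g-2$, the letters $k,\dots,1$ have reached the right end of the left half, in this order. They take no further part in the transport, and we call them *released*. The same holds for $\bar1,\dots,\bar k$ on the other side. The next procedure touches only released letters, so it can run concurrently with the transport.

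**Crossing.** Start in round $g$ with $k=0$. Suppose that the central $2k$ positions read

$$(\bar1\cdots\bar k)\,(k\cdots1).$$

We process a batch of size $p=\min\{\lfloor\sqrt k\rfloor+1,\ m-k\}$. For $i=1,\dots,p$, use one round in which $k+i$ jumps right over $\bar1\cdots\bar k$, while $\overline{k+i}$ jumps left over $k\cdots1$. For $k=0$ this round is empty. The center now reads

$$(\bar1\cdots\bar k)\ \underbrace{(k+p)\cdots(k+1)}_{\alpha}\ \underbrace{\overline{k+1}\cdots\overline{k+p}}_{\beta}\ \underbrace{k\cdots1}_{\gamma}.$$

The word $\beta\alpha\gamma$ is decreasing, and $(p-1)^2\le k$ is condition (2). One more round therefore exchanges $\alpha$ and $\beta$, which restores the assumed form with $k+p$ in place of $k$. We repeat until $k=m$.

Each letter $x\le m$, and its mirror image, is first touched by this procedure in round $g+x-1$ or later, which is after its release.

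**Counting rounds.** Two consecutive untruncated batches increase $\lfloor\sqrt k\rfloor$ by at least one. There are thus at most $2h$ batches, and the crossing takes at most $m+2h$ rounds. The total is at most

$$(h-1)+(g-1)+(m+2h)\le m+4h-2 .$$

For $D=2m-1$, delete the letter $2m$ from this schedule. It never occurs in any $\gamma$, so every move either remains valid or becomes trivial. ∎
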